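# Pruning Decides the Race: Iterative Magnitude Pruning Finds Lottery Tickets in Shallow ReLU Networks on Three Model Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lottery ticket conjecture says that gradient descent singles out a well-initialized subnetwork, which iterative magnitude pruning (IMP) recovers. Pinson proposed that this selection is a winner-takes-all race between aligned neurons. We show how pruning makes the race decisive, in bias-free single hidden layer ReLU networks trained by gradient flow on the logistic loss. We prove the conjecture for IMP on individual weights with rewinding to initialization. The proof covers generically oriented orthogonally separable, orthogonal and XOR data, with small balanced Gaussian initialization and long training. Below an explicit pruning rate, and with high probability at large width, every round learns the dense classifier and IMP reaches a ticket whose size is bounded independently of the width. The ticket consists of the neurons in each group with the largest *head start*, an explicit function of their initial weights. At width $m$ in fixed dimension $d$, one-shot pruning needs $m^{1-1/d-o(1)}$ weights to keep the same margin. For orthogonally separable data embedded randomly in sufficiently high dimension, every pruning rate yields a two-neuron ticket.

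## 1 Introduction

Frankle and Carbin [2] found that the largest weights of a trained network can often be reset to their initial values and trained alone, with no loss of accuracy. They obtain these *winning tickets* by IMP: train, delete the smallest weights, rewind, and repeat. The details matter. Pruning in one shot requires larger tickets, and redrawing the initial weights damages a ticket unless their signs are kept [3]. The *lottery ticket conjecture* explains this by saying that gradient descent seeks out a well-initialized subnetwork.

Pinson [1] proposed a mechanism. Neurons align in groups to a few target directions. Those that start closest to their target grow fastest and are conjectured to suppress the rest. This argument concerns whole neurons, one group and one training run, whereas IMP deletes individual weights across all groups over many runs. That gap is pointed out in [1, Section 4, Note 1] and studied there by experiment. We close it by proof on three standard tasks. **The paper contributes the following:**

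- On any dataset, dense neurons that share their gates gain only a factor affine in their initial alignment (Lemma 3.1). For almost every dataset of $N$ samples, a pruned network that fits the data has surviving neurons on at most $N$ masks of any nested family (Theorem 3.4).
- On the three tasks, with small initialization, long training and a small enough pruning rate, we follow IMP through all its rounds. It reaches a winning ticket of width-independent size, whose neurons are ranked at initialization (Theorem 3.7).
- For orthogonally separable data in high dimension, we remove the restriction on the rate. At the customary 20%, retraining leaves only two neurons after at most four rounds (Theorem 3.8).
- In the setting of Theorem 3.7, we prove versions of the control experiments on one-shot pruning, reinitialization and signs (Section 4).

The mechanism has three steps. Dense training leaves the neurons of a group parallel, with norms proportional to their head starts, so no neuron dominates. A magnitude threshold then takes more weights from the smaller neurons than from the larger ones. After rewinding, a neuron with fewer weights has a lower growth *rate*, and its share of the norm tends to zero. Its remaining weights are therefore the next to be deleted. One deleted weight thus eliminates a whole neuron, which is the benefit of iterating.

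**Related Work** Malach et al. [4] prove that good subnetworks exist before any training. Wang et al. [5] prove, under analyticity assumptions, that a small *reweighted* set of neurons reproduces dense training. Neither construction is magnitude pruning. IMP itself has been analyzed for linear models [6] and for a single hidden neuron [7], where neurons do not compete. To our knowledge, no earlier proof follows unstructured IMP with rewinding from an arbitrarily wide ReLU network to a ticket of bounded size.

Early alignment goes back to [8]. Dense training has been studied on orthogonally separable data [9, 10], orthogonal data [11, 12] and XOR [13], and we take the monotonicity of the gates from [9, 10]. Tsikouras et al. [14] show for a single ReLU teacher that initialization determines the relative masses of aligned neurons, which is the closest result to Lemma 3.3. The growth comparison in Lemma 3.5 is in the spirit of [15], and Theorem 3.4 resembles general position arguments for the lasso [16].

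## 2 Preliminaries and Notation

**Networks and masks** The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le N$. With $\sigma(z)=\max(z,0)$, the network and its loss are
$$f(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad \mathcal L=\sum_i\log(1+e^{-q_i}),\qquad q_i=y_if(x_i).$$
We use one logit where [1] uses two. Neuron $j$ is *active* on $x_i$ if $w_j\cdot x_i>0$.

A mask fixes some weights at zero. We write $S_j\subseteq[d]$ for the remaining inputs of neuron $j$ and $P_S$ for the coordinate projection onto $S$. A neuron is *intact* if it has all its $d+1$ weights. Let $\theta$ collect the remaining weights and put $M=\|\theta\|^2/2$. The *margin* is $\min_iq_i/M$.

**Gradient flow** Training follows $\dot\theta\in-\partial\mathcal L(\theta)$, with the Clarke subdifferential, so that $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere [20]. We fix one solution for each mask and starting point. The results hold for every such choice. A run *fits* the data if $\mathcal L<\log2$ at some time. We use the following known result.

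**Fact 2.1** [18, 19] *If a run fits the data, then $\mathcal L\to0$, $M\to\infty$, and $\bar\theta=\lim\theta/\sqrt M$ exists. This limit is a positive multiple of a KKT point of minimizing $\|\theta\|^2/2$ subject to $q_i\ge1$ for all $i$.*

A neuron *survives* if it is nonzero in $\bar\theta$. A weight is *negligible* if it is zero in $\bar\theta$. The run *learns* the function with weights $\bar\theta$.

**Initialization and IMP** We set $w_j(0)=\epsilon\omega_j$ and $a_j(0)=\epsilon s_j\|\omega_j\|$, with independent $\omega_j\sim\mathcal N(0,I_d)$ and uniform signs $s_j$. A round of IMP at rate $p$ does the following:

1. It trains for time $T$.
2. It deletes the $\max(1,\lfloor pW\rfloor)$ smallest in magnitude of the $W$ remaining weights, comparing both layers together.
3. It resets all other weights to their initial values, without rescaling.

A claim holds *for small $\epsilon$ and long training* if it holds for all $\epsilon<\epsilon_0$ and $T\ge T_0(\epsilon)$. These thresholds may depend on the data and the random draw. There are finitely many masks, so we may assume that every strict inequality between magnitudes in $\bar\theta$ already holds at time $T$.

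**Grouped datasets** We consider three families of nonzero inputs with both labels present. Each is divided into groups $I_1,\dots,I_K$, and $y(k)$ is the label of group $k$.

- (a) *Orthogonally separable:* $y_iy_l\,x_i\cdot x_l>0$ for all $i,l$, and no two samples of opposite label are collinear. The groups are the two classes.
- (b) *Orthogonal:* $x_i\cdot x_l=0$ for $i\ne l$, with arbitrary labels. The groups are the two classes.
- (c) *XOR:* the samples $\pm v_1$ have label $+1$ and $\pm v_2$ have label $-1$, with $v_1\perp v_2$. Each sample is a group.

Group $k$ has a unit target direction $e_k$ and a speed $\rho_k$, given by $\rho_ke_k=\frac12\sum_{i\in I_k}x_i$. Let $u_k$ be the unit vector maximizing $\min_{i\in I_k}u\cdot x_i$, and let $\mu_k>0$ be the maximum. We call a dataset in these families *grouped* if no coordinate of any $u_k$ is zero. This holds after almost every rotation. Finally, put
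$$\Lambda=\sum_k\frac1{\mu_k},\qquad f^*(x)=\sum_k\frac{y(k)}{\Lambda\mu_k}\,\sigma(u_k\cdot x).$$

## 3 Mathematical Theory

### 3.1 Equations of Gradient Descent

Let $r_i=1/(1+e^{q_i})$ be the residuals. A neuron whose output weight is deleted never moves. Every other neuron satisfies
$$\dot w_j=a_jP_{S_j}\gamma_j,\qquad\dot a_j=w_j\cdot\gamma_j,\qquad\gamma_j=\sum_ir_iy_ig_{ij}x_i.\tag{1}$$
The gate $g_{ij}$ is $1$ if $w_j\cdot x_i>0$, is $0$ if $w_j\cdot x_i<0$, and lies in $[0,1]$ otherwise.

The quantity $a_j^2-\|w_j\|^2$ is conserved [21]. Writing $b_j=|a_j|$, we therefore have $b_j\ge\|w_j\|$ at all times under every mask. Hence $|\dot a_j|\le C|a_j|$, and $a_j$ keeps its sign $s_j$.

### 3.2 Phase 1: Head Starts

The exponential advantage derived in [1, Section 3.3] holds the angle to the target fixed. When the angle is allowed to move, the advantage saturates.

**Lemma 3.1. Alignment gives an affine advantage** *On any dataset, consider neurons with the same sign and mask that have the same gates from time $t_0$ on. There are $C(t)\ge1$ and a vector $n(t)$ with $\|n(t)\|<1$, common to these neurons, such that*
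$$b_j(t)=C(t)\big(b_j(t_0)+n(t)\cdot w_j(t_0)\big).$$

**Proof:** By (1), the vectors $(b_j,w_j)$ solve one linear equation. Its propagator preserves the form $b^2-\|w\|^2$, and hence so does its transpose. The first row $(C,Cn)$ thus satisfies $C^2(1-\|n\|^2)=1$, and $C>0$ by continuity. ∎

For equal norms at time $t_0$, a neuron aligned with $n(t)$ is thus at most twice as large as one orthogonal to it. On grouped data we can compute the advantage from the initialization alone.

**Definition 3.2. Qualifiers and head starts** A neuron is *settled* in group $k$ if it has sign $y(k)$ and is active on exactly the samples of $I_k$. Its *free flow* is (1) with no mask, $\epsilon=1$ and all $r_i=\frac12$. The neuron *qualifies* for group $k$ if its free flow settles there. Its *head start* is then
$$h_j=\lim_{t\to\infty}e^{-\rho_kt}\,b_j(t),$$
computed along the free flow. The qualifier with the largest head start is the *champion* of its group.

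For a neuron that starts settled at angle $\delta_j$ from $e_k$, this gives $h_j=\|\omega_j\|(1+\cos\delta_j)/2$.

**Lemma 3.3. Head starts are permanent** *Consider a grouped dataset. Almost surely, the free flows are unique and the head starts are positive and distinct. A neuron qualifies for group $k$ with probability $\pi_k$, which is at least $\frac14$ in (a), equal to $2^{-|I_k|-1}$ in (b), and equal to $\frac14$ in (c).*

*For each $\eta>0$ there is a time $t_1$ such that, for small $\epsilon$ and every mask:*

1. *Each intact qualifier is settled in its group for all $t\ge t_1$. Any two in the same group satisfy $b_j(t)/b_l(t)\in(1\pm\eta)\,h_j/h_l$ for all $t\ge t_1$.*
2. *Each other intact neuron stays inactive forever on some sample whose label is its sign.*

**Proof outline:** The gates change monotonically, and they reach their final values while the residuals are still close to $\frac12$. Afterwards, all members of a group obey one linear system with nonnegative coefficients, which preserves inequalities between them. Details are in Appendix A.

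### 3.3 Phase 2: Elimination

Any number of copies of one neuron can survive together. Different masks prevent such ties, whatever the labels and the initialization.

**Theorem 3.4. Masks break ties** *For Lebesgue almost every $(x_1,\dots,x_N)$, the following holds for all labels, widths and masks, and for every run that fits the data. No $N+1$ survivors can be ordered so that each has an input coordinate that none of its predecessors has. In particular, the masks of the survivors contain no strictly increasing chain of length $N+1$.*

**Proof outline:** Each survivor imposes an equation on the $N$ KKT multipliers. The additional coordinates make these equations independent as functions of the data. Details are in Appendix C.

On grouped data we can identify the survivors. Call sets $S^1,\dots,S^K\subseteq[d]$ *admissible* in two cases: all of them equal $[d]$, or the dataset is of type (a) and $y_iy_l\,x_i\cdot P_{S^k}x_l>0$ for all $i,l,k$.

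**Lemma 3.5. The largest mask sets the outcome** *Let $S^1,\dots,S^K$ be admissible, and compute $u_k,\mu_k,\Lambda$ from the samples $P_{S^k}x_i$, $i\in I_k$. Suppose that, for every $k$:*

- *each neuron of sign $y(k)$ has $S_j\subseteq S^k$;*
- *some neuron with $S_j=S^k$ is settled in group $k$ at some time.*

*Then the run fits the data, with limiting margin $1/\Lambda$. Every survivor has direction $u_k$ and sign $y(k)$ for some $k$, and the survivors of group $k$ satisfy $\sum\bar a_j^2=1/(\Lambda\mu_k)$.*

**Proof outline:** A settled neuron grows at a rate of at least $\mu_k\sum_{i\in I_k}r_i$. At any margin below $1/\Lambda$, one of these neurons would outgrow the network that contains it. The margin $1/\Lambda$ is optimal and forces the stated structure. Details are in Appendix B.

**Corollary 3.6. The trained weights** *On a grouped dataset, take any mask that leaves an intact qualifier in every group. For small $\epsilon$, the run learns $f^*$ and its survivors are exactly the intact qualifiers. Those of group $k$ satisfy*
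$$\bar w_j=|\bar a_j|\,u_k,\qquad\bar a_j^2=\frac{1+o(1)}{\Lambda\mu_k}\cdot\frac{h_j^2}{\sum_lh_l^2}\quad\text{as }\epsilon\to0,\tag{2}$$
*where $l$ ranges over the intact qualifiers of the group.*

**Proof:** Apply Lemmas 3.3 and 3.5 with $S^k=[d]$. A neuron that is not intact cannot survive, because $u_k$ has no zero coordinate. A survivor with direction $u_k$ is eventually active on all of $I_k$, so by Lemma 3.3 it qualifies for group $k$. The ratios in that lemma give (2). ∎

### 3.4 Phase 3: The Tournament

It remains to show that a global threshold does not destroy one group while it thins another. Put
$$\beta_k=\frac{\min_cu_{kc}^2}{\mu_k},\qquad B=\frac{\sum_k\beta_k}{\min_k\beta_k}.$$
The number $B\ge K$ depends only on the dataset.

**Theorem 3.7. IMP finds a winning ticket** *Fix a grouped dataset, a width $m$ and a rate $0<p<1/(B(d+1))$. With probability at least $1-\sum_k(1-\pi_k)^m$, the following holds for small $\epsilon$ and long training.*

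1. *Within $(2/p)\log m$ rounds, IMP reaches a ticket consisting of at most $B$ intact neurons and no other weights.*
2. *In each group, the ticket contains the champion and the next best qualifiers in order of head start, with none skipped. If $B<K+1$, it consists exactly of the $K$ champions.*
3. *The dense network, every intermediate ticket and the final ticket all learn $f^*$ from their original initial weights.*

**Proof:** With the stated probability, every group has a qualifier. We prove by induction that the intact qualifiers of each group form a nonempty top segment of its ranking by head start.

Suppose this holds at the start of a round. Let $n_k$ count the intact qualifiers of group $k$, and put $n=\sum_kn_k$. By Corollary 3.6, the round learns $f^*$. The $n(d+1)$ weights of these neurons are not negligible, and all other weights are. For small $\epsilon$, the limiting norms within a group are strictly ordered by head start. So if one member loses a weight, every lower ranked member loses its smallest weight. The intact qualifiers therefore remain a top segment, and we only need to protect the champions.

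Call the ticket *final* if $n\le B$ and it has no negligible weights. Suppose it is not final, and that the champion of group $k$ loses a weight in this round. Let $D$ count the intact qualifiers that lose a weight. Then $D\ge n_k$.

A neuron holding a fraction $\phi$ of the total $\sum\bar a_j^2$ of group $l$ has smallest squared weight $\beta_l\phi/\Lambda$. The champion holds at least $1/n_k$ of its group, so its deleted weight has square at least $\beta_k/(\Lambda n_k)$. A member of group $l$ can therefore stay intact only if $\phi\ge\beta_k/(\beta_ln_k)$, and at most $n_k\beta_l/\beta_k$ members satisfy this. Summing over $l\ne k$ gives
$$n-D\le(B-1)n_k\le(B-1)D,\qquad\text{so}\qquad D\ge n/B.\tag{3}$$

Negligible weights are deleted first. If the round deletes at most $pW$ weights, then
$$D\le pW-\big(W-n(d+1)\big)\le p\,n(d+1)<n/B.$$
Otherwise the round deletes a single weight. Since that weight belongs to a champion, no negligible weights were present. The ticket is not final, so $n>B$ and $D=1<n/B$. Both cases contradict (3).

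The induction thus continues until a final ticket is reached. Each round deletes at least $pW/2$ weights, and $W$ stays between $d+1$ and $m(d+1)$. This bounds the number of rounds. ∎

For the classical XOR problem, $v_1=(1,1)$ and $v_2=(1,-1)$, we have $B=4$. Every rate below $1/12$ then extracts exactly the four champions.

In high dimension, a small difference in head start already changes many entries of the mask. A single cut into the qualifiers then decides the race, whatever its size.

**Theorem 3.8. Every rate works in high dimension** *Fix a dataset of type (a) in $\mathbb R^{d_0}$ and embed it in $\mathbb R^d$ by a uniformly random linear isometry. Fix any $p\in(0,1)$, and let $R$ be the least integer with $(1-p)^R<\frac12$. With probability tending to one as first $d\to\infty$ and then $m\to\infty$, the following holds for small $\epsilon$ and long training.*

*After at most $R$ rounds, IMP has produced a ticket whose only survivors under retraining are the two champions. This ticket and all earlier ones fit the data. The two champions alone, with their current masks and original initial weights, also fit the data. Their limiting margin is at least $c/\Lambda$, where $c>0$ depends only on $p$ and the original dataset.*

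**Proof outline:** Each champion keeps the largest coordinates of $u_k$, and its rivals keep strictly fewer. Restricting the data to these coordinates preserves orthogonal separability. The champion was selected for its alignment, and so it is still active on its class after its initial weights are masked. Lemma 3.5 then applies. Details are in Appendix E.

For $p=0.2$ we have $R=4$. For $p>\frac12$ we have $R=1$, so two cuts reach the two-neuron ticket: one at rate $p$, and one that removes the negligible weights.

## 4 Relationship to Effective Capacity

Two reductions of capacity are distinguished in [1]: merging parallel neurons and pruning small ones. On grouped data, dense training makes the qualifiers mergeable but leaves all of them with a share of the norm. IMP turns this into a reduction by pruning.

**Proposition 4.1. Wide dense networks** *Fix a grouped dataset and let $m\to\infty$. With probability tending to one, the following holds for small $\epsilon$ and long training.*

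1. *No neuron of the dense network holds more than a fraction $O(\log m/m)$ of $\sum_j\bar a_j^2$.*
2. *The champion of group $k$ starts at an angle $o(1)$ from $e_k$.*
3. *A one-shot magnitude mask on which some choice of weights attains the dense margin keeps at least $m^{1-1/d-o(1)}$ weights.*

The proof is in Appendix D. Part 2 confirms the proposal of [1] that the lucky initial condition is alignment with the target. Part 3 should be compared with the at most $B(d+1)$ weights kept by IMP.

**Note 1: Reinitialization** Suppose the ticket of Theorem 3.7 has $K$ neurons, and redraw their initial weights from the same law. Each sample needs an active neuron of its own sign. In (a), the two signs must differ, so the new ticket fits with probability at most $\frac12$. In (b) and (c), such a neuron must be active on the sample from the start (Appendix A.1). The probability is thus at most $2^{-N-1}$ in (b) and $4!/4^4=3/32$ in (c).

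**Note 2: Signs** Consider (a) or (c), and suppose no coordinate of any $e_k$ is zero. By Proposition 4.1, with probability tending to one each champion starts with the sign pattern of $e_k$. Any vector with these signs has $w\cdot e_k>0$, so it is active on a sample of $I_k$ and settles there (Appendix A). By Lemma 3.5, the ticket still learns $f^*$ from any balanced initial weights with the original signs, scaled to be small enough. This is the effect observed in [3].

**Note 3: Structured sparsity** Unstructured sparse training is observed to empty entire channels [17]. A magnitude threshold applied to parallel neurons produces nested masks. For almost every dataset, Theorem 3.4 then allows at most $N$ of these masks to survive a retraining that fits the data, however large the cluster was.

## 5 Limitations and Conclusion

We have proved that IMP with rewinding to initialization finds winning tickets on three model tasks, and we have identified the neurons it selects. Initialization ranks the neurons of a group, pruning converts the ranking into different growth rates, and retraining eliminates the slower neurons.

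Only Lemma 3.1 and Theorem 3.4 apply to general data. We do not prove that IMP succeeds on arbitrary datasets, in deeper networks, or with finite step sizes. The thresholds $\epsilon_0$ and $T_0$ are not quantified. For orthogonal data, Theorem 3.7 needs a width exponential in the class sizes. Its pruning rate is below $1/(2d+2)$, while Theorem 3.8 covers practical rates only when the dimension is large relative to the width. We report no experiments.

## References

[1] H. Pinson. It's not a lottery, it's a race: Understanding how gradient descent adapts the network's capacity to the task. arXiv:2602.04832, 2026.

[2] J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.

[3] H. Zhou, J. Lan, R. Liu and J. Yosinski. Deconstructing lottery tickets: Zeros, signs, and the supermask. NeurIPS, 2019.

[4] E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.

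[5] H.-Y. Wang, D. Luo, T. Poggio, I. Chuang and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.

[6] B. Elesedy, V. Kanade and Y. W. Teh. Lottery tickets in linear models: An analysis of iterative magnitude pruning. arXiv:2007.08243, 2020.

[7] A. Gadhikar and R. Burkholz. Masks, signs, and learning rate rewinding. ICLR, 2024.

[8] H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[9] M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.

[10] H. Min, E. Mallada and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. ICLR, 2024.

[11] E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.

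[12] J. Town, E. Boursier, B. Lewis, M. Englert and R. Lazic. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097, 2026.

[13] A. Brutzkus and A. Globerson. Why do larger models generalize better? A theoretical perspective via the XOR problem. ICML, 2019.

[14] N. Tsikouras, Y. Pantis, A. M. Inane, M. Hamidi and I. Mitliagkas. SGD selects initialization-dependent representation in overparameterized ReLU networks. arXiv:2611.30467, 2026.

[15] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

[16] R. J. Tibshirani. The lasso problem and uniqueness. Electronic Journal of Statistics, 2013.

[17] D. Kuznedelev et al. Accurate neural network pruning requires rethinking sparse optimization. arXiv:2308.02060, 2023.

[18] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

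[19] Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

[20] D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 2020.

[21] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

## A Dynamics of an Intact Neuron

We prove Lemma 3.3. Drop the index $j$ and put $z_i=w\cdot x_i$. Call a sample *own* if $y_i=s$ and *foreign* otherwise. Equation (1) reads
$$\dot w=b\sum_ir_i\,sy_i\,g_ix_i,\qquad\dot b=\sum_ir_i\,sy_i\,\sigma(z_i).$$
We use that an absolutely continuous function has derivative zero almost everywhere on its zero set. Constants $c,c'>0$ depend only on the data.

### A.1 Monotonicity of the gates

The following holds for arbitrary positive residuals.

In (a), every term of $\dot z_l$ has the sign $sy_l$. Own preactivations thus never decrease, foreign ones never increase, and
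$$|\dot z_l|\ge c\,b\sum_ir_ig_i\ge c'\|\dot w\|\quad\text{for every }l.\tag{4}$$
While some sample is active, all $z_l$ are strictly monotone. At almost every time at which some $z_l$ is zero, (4) forces all gates to vanish. Hence the neuron does not move while no sample is active.

In (b), $\dot z_l=b\,r_l\,sy_l\,g_l\|x_l\|^2$. A negative $z_l$ is constant. A positive own $z_l$ increases. A positive foreign $z_l$ decreases, and it stays at zero once it gets there.

In (c), the component of $w$ along the own axis, if nonzero, keeps its sign and grows in size. The component along the foreign axis shrinks, and it stays at zero once it gets there.

In all three cases, a neuron settled in group $k$ remains settled and obeys
$$\dot w=b\sum_{i\in I_k}r_ix_i,\qquad\dot b=\sum_{i\in I_k}r_iz_i.\tag{5}$$

### A.2 The free flow

Use the clock $\tau=\int b\,dt$, in which $dw/d\tau=\frac12\sum_isy_ig_ix_i$. Since $b\ge\|w\|$, a compact part of this path that avoids the origin is traversed in finite time.

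In (b) and (c), almost surely no own $z_i$ starts at zero. The path is then unique, avoids the origin, and deactivates all foreign samples in finite time. In (b) the neuron qualifies exactly when it starts active on all own samples. In (c) it always qualifies. This gives the stated probabilities.

In (a), strict monotonicity determines the gates for as long as some sample is active. Until then the path is a unique polygonal line with at most $N+1$ segments. Their directions come from a finite set and are transversal to every wall $x_l^\perp$.

If some sample is always active, (4) shows that the neuron settles in finite time. This includes every start that is active on an own sample, so $\pi_k\ge\frac14$. Otherwise the path reaches a first point with no active sample. If all own $z_i$ are negative there, it stops forever.

The remaining case, in which some own $z_i$ vanishes at that point, has probability zero. Either the start lies on a wall, or the point lies in $V=x_i^\perp\cap x_l^\perp$ for a foreign $l$. This subspace has codimension two. Points that reach $V$ along one segment of direction $v$ lie in $V+\mathbb Rv$, which has codimension at least one. By transversality, its intersection with a wall again has codimension at least two. Induction over the segments places all such starts in finitely many hyperplanes.

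Once the free flow has settled, at time $t_*$, equation (5) becomes $\dot w=\rho_kb\,e_k$, $\dot b=\rho_k\,w\cdot e_k$. Therefore
$$e^{-\rho_kt}(b,w)\to h\,(1,e_k),\qquad h=\tfrac12e^{-\rho_kt_*}\big(b(t_*)+w(t_*)\cdot e_k\big)>0.\tag{6}$$
The head start is homogeneous of degree one in $\omega$. Since $\|\omega\|$ has a density and is independent of the direction, the head starts are almost surely distinct.

### A.3 The true flow

On a fixed interval $[0,t_1]$, all weights are $O(\epsilon)$, so $r_i=\frac12+O(\epsilon^2)$ under every mask. The rescaled paths $(b,w)/\epsilon$ of an intact neuron are uniformly Lipschitz. The set of allowed gates has a closed graph and convex values, so every limit path solves the free flow. By uniqueness, the rescaled paths converge uniformly to the free flow. Choose $t_1$ so that all free flows have their final gates by time $t_1-1$.

*Qualifiers.* In (a), all preactivations are nonzero at time $t_1$, so the true neuron is settled for small $\epsilon$. In (b) and (c), a positive foreign preactivation is $o(\epsilon)$ at time $t_1-1$ and decreases at a speed of order $\epsilon$. It therefore vanishes by time $t_1$.

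By (5), the vectors $(b,(z_i)_{i\in I_k})$ of the members of a group solve one linear system. Its coefficients $r_i$ and $\sum_{l\in I_k}r_l\,x_l\cdot x_i$ are nonnegative. By (6) and $e_k\cdot x_i>0$, for large $t_1$ and small $\epsilon$ the vector of neuron $j$ at time $t_1$ lies componentwise between $(1\pm\eta)h_j/h_l$ times that of neuron $l$. The system preserves these inequalities, which proves part 1.

*Other neurons.* In (c) there are none. In (b), some own $z_i$ is negative and stays constant. In (a), at time $t_1$ every own $z_i$ is at most $-\kappa\epsilon$, with $\kappa>0$ independent of $\epsilon$, and $Z=\max_l\sigma(z_l)=o(\epsilon)$. As long as all own $z_i$ are negative, Appendix A.1 gives $c'\|\dot w\|\le-\dot Z$. The total remaining movement is thus $o(\epsilon)$, and no own sample is ever activated. ∎

For a start in (a) that is active on an own sample, the proof of settling used only $b\ge\|w\|$ and the strict sign conditions. It therefore also applies to a neuron with an admissible mask, after projecting the data.

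## B Elimination

We prove Lemma 3.5. The vector $\mu_ku_k$ is the point of least norm in the convex hull of the projected samples of group $k$. So there are $\lambda_i\ge0$ with
$$u_k=\sum_{i\in I_k}\lambda_iP_{S^k}x_i,\qquad\sum_{i\in I_k}\lambda_i=\frac1{\mu_k},$$
and $u_k\cdot x_i=\mu_k$ whenever $\lambda_i>0$. The sign conditions give $u_k\cdot x_i\le0$ for $i\notin I_k$.

### B.1 The optimal margin

The own samples on which a neuron is active form a subset $J$ of a single group $k$. Inner products within a group are nonnegative, so $\sum_{i\in J}\lambda_iP_{S^k}x_i$ has norm at most one, with equality only if it equals $u_k$. Hence, for any weights that respect the sets $S^k$,
$$\Lambda\min_iq_i\le\sum_i\lambda_iq_i\le\sum_j|a_j|\sum_{i\text{ own}}\lambda_i\sigma(w_j\cdot x_i)\le\sum_j|a_j|\,\|w_j\|\le M.\tag{7}$$

The margin is thus at most $1/\Lambda$. If equality holds, every nonzero neuron is balanced and has direction $u_k$ and sign $y(k)$ for some $k$. Moreover, $q_i=M/\Lambda$ whenever $\lambda_i>0$. For such $i\in I_k$ we have $q_i=\mu_k\sum a_j^2$, where the sum is over the neurons of group $k$. This sum is therefore $M/(\Lambda\mu_k)$.

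### B.2 The flow attains it

Let $R_k(t)=\int_0^t\sum_{i\in I_k}r_i$. For the settled neuron of group $k$, put $A_k=w\cdot u_k>0$. By (5) and $b\ge A_k$,
$$\dot A_k\ge\mu_k\dot R_kA_k.\tag{8}$$
In particular, $\|\dot\theta\|$ is eventually at least a fixed positive multiple of $\sum_ir_i$. Since $\int\|\dot\theta\|^2\le\mathcal L(0)$, we get $\liminf\sum_ir_i=0$, so the run fits the data. By Fact 2.1, $M\to\infty$ and the margin tends to some $\nu>0$.

Homogeneity gives $\dot M=2\sum_ir_iq_i$. Once $q_{\min}\ge0$, we have
$$r_i(q_i-q_{\min})\le e^{-q_{\min}-1}\le\sum_lr_l.$$
Hence $\dot M\le2(q_{\min}+N)\sum_ir_i$, and integration gives
$$\log M\le2(\nu+o(1))\sum_kR_k.$$
On the other hand, (8) and $M\ge A_k^2$ give $2\mu_kR_k\le\log M+O(1)$. Combining the two bounds yields $\nu\Lambda\ge1$. So equality holds in (7) for $\bar\theta$, and Appendix B.1 completes the proof. ∎

## C Masks Break Ties

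We prove Theorem 3.4. Let $X\in\mathbb R^{N\times d}$ have rows $x_i$ and columns $X^c$. Discard the null set on which some square minor vanishes.

Consider a survivor with mask $S$ at the KKT point of Fact 2.1, with multipliers $\lambda\in\mathbb R^N$. The KKT equations are
$$w=aP_S\sum_i\lambda_iy_ig_ix_i,\qquad a=\sum_i\lambda_iy_i\sigma(w\cdot x_i).$$
They imply $\|w\|=|a|$. Thus $u=w/a$ is a unit vector of the form $u=P_SX^\top\kappa$, with $\kappa\ne0$.

Let $A$ be the set of active samples and $Z=\{i:w\cdot x_i=0\}$. We have $\kappa_i=\lambda_iy_i$ on $A$ and $\kappa_i=0$ outside $A\cup Z$. Since $u\ne0$, the condition on minors gives $|Z|<|S|$. The submatrix $X_{ZS}$ therefore has full row rank, even after any one column is deleted.

The equations $u\cdot x_i=0$, $i\in Z$, say that $\kappa_Z$ is the unique minimizer of $\|P_SX^\top\kappa\|^2$ with the other entries fixed. For fixed $S,A,Z$, this defines $u$ as a smooth function of $(\lambda,X)$ that involves only the columns in $S$.

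Fix $c\in S$ and vary the column $X^c$ in a direction $v\in\mathbb R^N$. There are two cases.

- If $u_c\ne0$, put $\Phi=\|u\|^2-1$. By minimality of $\kappa_Z$, its derivative is $2u_c(\kappa\cdot v)$.
- If $u_c=0$, put $\Phi=u_c$. With $H=X_{ZS}X_{ZS}^\top$, differentiating the normal equations gives $H\dot\kappa_Z=-X_Z^c(\kappa\cdot v)$. The derivative of $\Phi$ is thus $\big(1-(X_Z^c)^\top H^{-1}X_Z^c\big)(\kappa\cdot v)$. The first factor is positive because $H-X_Z^c(X_Z^c)^\top$ is positive definite. It equals one if $Z$ is empty.

In both cases $\Phi(\lambda,X)=0$, and $\Phi$ has a nonzero gradient in column $c$.

Now suppose $N+1$ survivors are ordered as in the theorem. Define $\Phi_j$ using a coordinate that survivor $j$ has and its predecessors lack. The earlier functions do not depend on that column, so the $N+1$ gradients are linearly independent. Then $(\lambda,X)$ lies on a manifold of dimension $N+Nd-(N+1)<Nd$, whose projection to $X$ is a null set. There are finitely many choices of labels, sets, coordinates and cases, independently of the width. ∎

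## D Wide Dense Networks

We prove Proposition 4.1. Two standard consequences of Gaussian tail estimates are used. For $m$ independent standard Gaussian vectors in fixed dimension, with probability tending to one:

- the largest norm is $(1+o(1))\sqrt{2\log m}$;
- for a fixed open cone and $\chi\in(0,1)$, the cone contains $m^{1-\chi+o(1)}$ vectors of norm at least $\sqrt{2\chi\log m}$, for each value of the attached sign.

For a unit vector $u$, put $G(u)=\frac12\sum_isy_i\sigma(u\cdot x_i)$. Along the free flow of a qualifier for group $k$, the subset argument of Appendix B.1 gives $G\le\rho_k$, with equality only at $e_k$. Since $b=\|w\|$,
$$h=\|\omega\|\exp\Big(-\int_0^\infty\big(\rho_k-G(w/\|w\|)\big)\,dt\Big)\le\|\omega\|.\tag{9}$$

The direction of $w$ moves at bounded speed. A start at angle at least $\delta$ from $e_k$ therefore has $h\le(1-c_\delta)\|\omega\|$, for some $c_\delta>0$. As the starting angle tends to zero, so does the settling time, and (6) gives $h/\|\omega\|\to1$.

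The Gaussian estimates now show that the champion has $h=(1+o(1))\sqrt{2\log m}$ and starts at angle $o(1)$. This is part 2. The sum of $h_j^2$ over a group is of order $m$, so (2) gives part 1.

For part 3, the equality case of (7) shows that the mask contains an intact neuron. If that neuron did not survive dense training, the mask contains every weight of every survivor, and there are order $m$ of these.

Otherwise the neuron belongs to some group $k$, and its smallest input weight is at most $d^{-1/2}$ times the champion's output weight. By (2), the mask then contains the output weight of every member with $h_j\ge\sqrt{2\chi\log m}$, for any fixed $\chi\in(1/d,1)$. Applying the Gaussian count to narrow cones around $e_k$ gives at least $m^{1-\chi-o(1)}$ such members. Let $\chi$ decrease to $1/d$. ∎

## E Every Rate in High Dimension

We prove Theorem 3.8. Write $x_i=Q\tilde x_i$, $u_k=Q\tilde u_k$ and $e_k=Q\tilde e_k$, where $Q\in\mathbb R^{d\times d_0}$ is the isometry. Almost surely, the embedded dataset is grouped and any $d_0$ rows of $Q$ are independent. Statements below hold with probability tending to one in the order of limits of the theorem.

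### E.1 The champions

Write $\omega_j=Q\xi_j+\omega_j^\perp$ and $\zeta_j=\|\omega_j^\perp\|-\sqrt d$. Then $\xi_j\sim\mathcal N(0,I_{d_0})$. The variable $\zeta_j$ is independent of $\xi_j$ and converges in law to $\mathcal N(0,\frac12)$.

In the clock $\tau$, the free flow moves only $\xi$, along a path that does not depend on $d$. For a qualifier that is settled at $\tau_*$, we have $b=\sqrt d+\zeta+o(1)$ on $[0,\tau_*]$, and so $t_*=(\tau_*+o(1))/\sqrt d$. By (6),
$$2h=\sqrt d+\zeta+\psi(\xi)+o(1),\qquad\psi(\xi)=\xi(\tau_*)\cdot\tilde e_k-\rho_k\tau_*.$$
The limiting scores $\zeta_j+\psi(\xi_j)$ are almost surely distinct. Each champion's head start therefore exceeds those of its rivals by a factor of at least $1+d^{-2/3}$.

The function $\psi$ is homogeneous of degree one and equals $\xi\cdot\tilde e_k$ near $\tilde e_k$. As in (9), it can be written $\psi(\xi)=\|\xi\|-\int_0^\infty(\rho_k-G)\,d\tau$. So $\psi(\xi)\le(1-c_\delta)\|\xi\|$ at angles of at least $\delta$ from $\tilde e_k$. Consequently,
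$$\zeta+\psi(\xi)\le\sqrt{3/2}\;\big\|(\sqrt2\,\zeta,\xi)\big\|,$$
with near equality exactly for directions near the ray $\xi=2\zeta\tilde e_k$, $\zeta>0$. By the Gaussian estimates of Appendix D, as $m\to\infty$ the champion satisfies
$$\|\xi\|\to\infty,\qquad\xi/\|\xi\|\to\tilde e_k.\tag{10}$$

### E.2 The deciding cut

The number $n$ of qualifiers is binomial, with a success probability of at least $\frac12$ that does not depend on $d$. We may thus assume that $(1-p)^Rm<n$ and that $(1-p)^rm\ne n$ for $1\le r\le R$. Let $r$ be the first round with $(1-p)^rm<n$.

For large $d$, the earlier rounds delete only negligible weights, so Corollary 3.6 applies up to round $r$. That round deletes all remaining negligible weights. Of the qualifiers' weights it keeps a fraction tending to a number in $[1-p,1)$.

The magnitudes given by (2) at $\epsilon=0$ are almost surely distinct, so they determine the mask for small $\epsilon$ and long training. The coordinates of $\sqrt d\,u_k$ are independent standard Gaussians up to a common factor tending to one. Hence the champion of class $k$ keeps its output weight and the inputs
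$$S^k=\{c:\sqrt d\,|u_{kc}|>\vartheta_k\}.$$
Given the numbers of qualifiers, $\vartheta_k$ has a positive finite limit as $d\to\infty$. These limits stay bounded as $m\to\infty$, because the kept fraction is at least $1-p$ and both classes have order $m$ qualifiers.

Every rival keeps a subset of $S^k$. It lacks all coordinates with $\sqrt d\,|u_{kc}|\in\big(\vartheta_k,\vartheta_k(1+d^{-2/3})\big)$. A union bound over a grid of such intervals shows that each contains order $d^{1/3}$ coordinates. Every rival thus lacks at least $d_0$ elements of $S^k$.

### E.3 Retraining

Write $Q=F(F^\top F)^{-1/2}$ with $F$ a standard Gaussian matrix. The law of large numbers, applied uniformly over slabs, gives
$$Q^\top P_{S^k}Q\to\mathbb E\big[gg^\top\mathbf 1\{|g\cdot\tilde u_k|>\vartheta_k\}\big]=\alpha I+\alpha'\tilde u_k\tilde u_k^\top,\tag{11}$$
where $g\sim\mathcal N(0,I_{d_0})$. Here $\alpha'\ge0$, and $\alpha=\mathbb P(|g_1|>\vartheta_k)$ is at least a constant $c>0$ that depends only on $p$ and the original dataset.

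The numbers $y_i\,\tilde x_i\cdot\tilde u_k$ all have the same sign. By (11), $y_iy_l\,x_i\cdot P_{S^k}x_l>0$ for all $i,l$, so the sets $S^k$ are admissible.

On an own sample, the masked initial preactivation of the champion is $\epsilon$ times
$$\tilde x_i^\top Q^\top P_{S^k}Q\,\xi+(P_{S^k}x_i)\cdot\omega^\perp.$$
The first term tends to $+\infty$ by (10) and (11). For the second, condition on $Q$, the signs, and all $\xi_j$ and $\zeta_j$. These determine the champions and the masks, and they leave the direction of $\omega^\perp$ uniform. The second term thus has mean zero and bounded variance. So the champion starts active on its class, and by Appendix A it settles for small $\epsilon$.

Lemma 3.5 now applies to this ticket, and to every smaller ticket that keeps the champions' weights. Each survivor of class $k$ has a direction of the form $P_{S^k}Qv$ with $v\ne0$. Such a vector has at most $d_0-1$ zero coordinates in $S^k$, so no rival survives.

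Finally, (11) gives $x_i\cdot P_{S^k}u_k\ge c\mu_k-o(1)$ for $i\in I_k$, while $\|P_{S^k}u_k\|\le1$. After decreasing $c$ slightly, the limiting margin is at least $c/\Lambda$. ∎
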